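# Sharp fluctuation bounds for entropy production estimators beyond summable variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the waiting-time and hitting-time estimators of the mean entropy production on a full shift over a finite alphabet. The variations of the potential are bounded by a non-increasing sequence $v_k=o(1/k)$. Put $V(x)=1+\sum_{k\le x}v_k$ and $\kappa=\sqrt{2/(\pi e)}$. We prove a bound, valid for every block length $n$, which gives an error of order at most $n^{-1/2}e^{(\kappa/2+\varepsilon)V(n)}+V(e^{Cn})/n$. Two examples show that $\kappa$ cannot be lowered and that the second term cannot be removed. Consequently, bounds $Ce^{-Bnt^2}$, for all $n$ and $t>0$, hold throughout such a class exactly when $\sum v_k<\infty$. For $v_k=a/(k\log^\gamma k)$ with $0<\gamma<1/2$, the worst-case error has order $n^{-\gamma}$.

Keywords: entropy production, equilibrium states, non-summable variations, hitting times, concentration inequalities

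## 1. Introduction

The mean entropy production $\mathscr H$ of a stationary source is its relative entropy density with respect to its time reversal. Chazottes and Redig [5] estimate it by comparing the time needed to find a block of $n$ symbols with the time needed to find the same block read backwards.

For Hölder potentials, Maldonado [11] obtained fluctuation bounds for these estimators at every $n$. For the waiting-time estimator, an error larger than $t\ge t^*$ has probability at most $Ce^{-nt/4}+4e^{-Bnt^2}$. For the hitting-time estimator the bound is one-sided. Remark 4.1 of [11] suggests that $\sum_k k\,\mathrm{var}_k\varphi<\infty$ should be enough. We ask how much regularity is needed for such bounds to hold for all $t>0$, and what replaces them when it is missing.

Gaussian concentration is now known when $\mathrm{var}_k\varphi=O(k^{-\alpha})$ with $\alpha>2$ [4], and, for functions with bounded differences, for chains whose kernels have summable variations (see [3] and the work cited there). The counterexamples in [3] rest on phase transitions or on renewal laws without exponential tails. Gallesco and Takahashi [8] treat some non-summable variations when $e^\varphi$ is a transition kernel, a normalization that we do not impose. For recurrence-time estimators, consistency [6] and large deviation principles [7] are known under decoupling assumptions. None of these results gives the size of the error for general potentials with non-summable variations.

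We work with potentials satisfying $\mathrm{var}_k\varphi\le v_k$, where $v$ is non-increasing and $kv_k\to0$. There is no phase transition in this class, but the estimators lose accuracy in two ways.

* Interactions of range up to $n$ can multiply the variance by $e^{(\kappa+o(1))V(n)}$ when $\sum v_k=\infty$, and by no more. Here $\kappa=\mathbb E(\mathcal N^2-1)^+=\sqrt{2/(\pi e)}$, with $\mathcal N$ standard normal.
* Reversals of typical blocks form an exponentially rare set, so they are affected by interactions of exponentially long range. This can bias the estimators by $V(e^{cn})/n$.

For $v_k=a/(k\log^\gamma k)$, the first effect dominates when $1/2\le\gamma\le1$ and the second when $0<\gamma<1/2$.

Several tools are borrowed. We cut long-range interactions at random in the spirit of Berbee [1], and use a second moment estimate from the theory of random coverings [12]. We apply Nagaev's spectral method [9] at each scale. The comparison of recurrence times with probabilities follows [5, 10], and the counting arguments at the end are of the kind found in [13].

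Section 2 gives the setting and the growth of the variance. Section 3 compares the estimators with ergodic sums. Section 4 states and proves the main results.

## 2. Setting and generalities

### 2.1. Potentials and equilibrium states

Let $A\supset\{0,1\}$ be finite, let $\sigma$ be the shift on $A^{\mathbb Z}$, and write $S_ng=\sum_{i=0}^{n-1}g\circ\sigma^i$. Potentials depend on $\omega_1,\omega_2,\dots$, and
$$\mathrm{var}_k\varphi=\sup\{|\varphi(\omega)-\varphi(\omega')|:\omega_i=\omega_i'\text{ for }1\le i\le k\}.$$
A function has *range* $k$ if it depends only on $\omega_1^k$. We write $\|\cdot\|$ for the supremum norm and $P$ for the pressure.

Unless stated otherwise, $v=(v_k)_{k\ge1}$ is positive and non-increasing, with $kv_k\to0$. Let $\mathcal C(v)$ be the set of potentials with $\mathrm{var}_k\varphi\le v_k$ for all $k\ge1$. Put $V(x)=1+\sum_{1\le k\le x}v_k$ and $a_k=v_{k-1}-v_k$. For $\eta>0$ and $x,y\ge1$,
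$$V(xy)\le V(x)+\eta\log y+C_\eta,\qquad \sum_{k=2}^Lka_k=V(L)+O(1).\tag{1}$$
The positive constants $C,c$ may change from line to line.

A potential belongs to $\mathcal C(v)$ if and only if
$$\varphi=\sum_{k\ge1}\psi_k,\qquad \psi_k\text{ of range }k,\qquad 0\le\psi_k\le a_k\quad(k\ge2).\tag{2}$$
Sufficiency is clear. For necessity, define the partial sums by $\varphi_1=\inf_{[\omega_1]}\varphi$ and $\varphi_k=\min(\varphi_{k-1}+a_k,\inf_{[\omega_1^k]}\varphi)$. Induction gives $\varphi_k\le\varphi\le\varphi_k+v_k$.

We fix a decomposition (2), with partial sums $\varphi_L$. Let $\mu_L$ be the equilibrium state of $\varphi_L$, with expectation $\mathbb E_L$. Let $\mu$ be an equilibrium state of $\varphi$. Its uniqueness is shown in section 2.3.

We use the standard theory of potentials $\phi$ of finite range [2, 14]. The equilibrium state $\mu_\phi$ is Markov. For $y$ of finite range, the first two derivatives of $q\mapsto P(\phi+qy)$ at $0$ are the mean and the asymptotic variance of $y$. This function is strictly convex, with positive second derivative, unless $y$ is cohomologous to a constant. Also,
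$$\big|\log\mu_\phi[\omega_1^n]-S_n\phi(\omega)+nP(\phi)\big|\le2\sum_{k\ge1}\mathrm{var}_k\phi.\tag{3}$$

A *window* is an interval of integers. Let $U_n(\omega_1^n)=\sum_{k\le n}\sum_{i=0}^{n-k}\psi_k(\sigma^i\omega)$ be the contribution of the windows inside $[1,n]$, and let $\pi_n=e^{U_n}/Z_n$ be the corresponding probability on $A^n$. The windows of length at most $L$ that contain two given adjacent sites contribute between $0$ and $V(L)$.

We have $0\le S_n\varphi-U_n\le V(n)$. Cutting long words into blocks gives $0\le nP(\varphi)-\log Z_n\le V(n)$. Hence
$$\big|\log\pi_n(\omega_1^n)-S_n\varphi(\omega)+nP(\varphi)\big|\le V(n).\tag{4}$$
Finally, the variational principle gives, for every continuous $y$,
$$\int y\,d\mu\le P(\varphi+y)-P(\varphi)\le P(\varphi_L+y)-P(\varphi_L)+v_L.\tag{5}$$

The following lemma replaces the Gibbs property.

**Lemma 2.1.** *For all $n$, $E\subset A^n$ and $u\in A^n$:*

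*(a) $\mu(E)\le Ce^{5V(n)}\pi_n(E)^{1/2}$, where $C$ depends only on $v$;*

*(b) $e^{-C_0n}\le\pi_n(u)\le Ce^{-cn}$, for a constant $C_0\ge1$;*

*(c) $|\log(\mu[u]/\pi_n(u))|\le6V(e^{Cn})$.*

**Proof.** Let $L\ge n$ and $|s|\le1/n$. By (3) and (4), the equilibrium state of $\varphi_L+s1_E$ is within a factor $e^{5V(L)}$ of $\pi_n$ on $A^n$. Integrate the derivative of the pressure in $s$, and use (5) with $y=\pm1_E/n$. This gives
$$e^{-5V(L)}\pi_n(E)-nv_L\le\mu(E)\le e^{5V(L)}\pi_n(E)+nv_L.$$
Taking $L=\lceil n/\pi_n(E)\rceil$ and using (1) proves (a). The lower bound in (b) holds because $\varphi$ is bounded. Taking $L=\lfloor e^{Cn}\rfloor$ with $C$ large then proves (c).

Changing one symbol changes $U_m$ by at most $V(m)+C$. Each word has at least $m$ such neighbours, so $\pi_m\le Ce^{V(m)}/m$. By (1) and (4), $S_m\varphi-mP(\varphi)\le-1$ for some large $m$. Summing over blocks and using (4) again completes (b). □

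An *observable* will mean a sum $g=\sum_k\chi_k$, with $\chi_k$ of range $k$ and $\|\chi_k\|\le a_k$ for $k\ge2$. Its partial sums are denoted by $g_L$. Define $W_n$ from $(\chi_k)$ as $U_n$ was defined from $(\psi_k)$. Then $|S_ng-W_n|\le V(n)$, and cutting into blocks gives
$$\sum_u\pi_n(u)e^{qW_n(u)}\le\exp\big(2V(n)+n[P(\varphi+qg)-P(\varphi)]\big),\qquad|q|\le1.\tag{6}$$

### 2.2. Entropy production

Write $u^r$ for the reversal of a word $u$, and $\omega_n^1=(\omega_1^n)^r$. The entropy production up to time $n$ is
$$\dot{\mathbf S}_n(\omega)=\log\frac{\mu[\omega_1^n]}{\mu[\omega_n^1]}.$$
Put $\psi_k^r(u)=\psi_k(u^r)$ for $u\in A^k$. The observable $f=\sum_k(\psi_k-\psi_k^r)$ satisfies
$$\Big|\log\frac{\pi_n(\omega_1^n)}{\pi_n(\omega_n^1)}-S_nf(\omega)\Big|\le V(n).\tag{7}$$
By lemma 2.1(c), $|\dot{\mathbf S}_n-S_nf|\le CV(e^{Cn})=o(n)$. Thus the mean entropy production exists:
$$\mathscr H:=\lim_n\frac1n\int\dot{\mathbf S}_n\,d\mu=\int f\,d\mu.$$

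### 2.3. Mixing and perturbation

The constants in (3) may diverge along $\varphi_L$. Across a gap of length $L$ we nevertheless have a uniform estimate.

**Lemma 2.2.** *There is $L_0$, depending only on $v$, such that for $L\ge L_0$, $\ell\le L$ and $x\in A^L$,*
$$\mu_\ell\big([x]\mid\omega_{2L+1}^\infty\big)\ge\tfrac12\mu_\ell[x].$$

**Proof.** For $x,y\in A^L$ let $Z(x,y)=\sum_{z\in A^L}e^{U_{3L}(xzy)}$, where $U_{3L}$ is formed from $\varphi_\ell$. The joint law $p(x,y)$ of $\omega_1^L$ and $\omega_{2L+1}^{3L}$ under $\mu_\ell$ equals $Z(x,y)$ times a function of $x$ and a function of $y$.

In $Z(x,y)Z(x',y')$, expand each factor with $k\ge2$ as $e^{\psi_k}=1+(e^{\psi_k}-1)$. Call its window *open* when the second term is chosen. Given the two words, windows are open independently, with probabilities at most $1-e^{-a_k}$. Call $j\in(L,2L]$ *free* if no open window of either word contains both $j$ and $j+1$.

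Exchange everything to the right of the first free site between the two words. This preserves weights and is injective. Therefore
$$Z(x,y')Z(x',y)\ge\Pr(X>0)\,Z(x,y)Z(x',y'),$$
where $X$ counts the free sites when every window of length $k\in[2,L]$ is open independently with probability $1-e^{-2a_k}$.

For two sites at distance $d$, the probability that both are free is the product of their probabilities times
$$\exp\Big(2\sum_{k=d+2}^L(k-d-1)a_k\Big)\le e^{2(V(L)-V(d))}.$$
The right side tends to $1$ uniformly for $d\ge\delta L$, for each $\delta>0$. By (1), it is at most $C\sqrt{L/(d+1)}$. Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$.

For large $L$ we obtain $p(x,y')p(x',y)\ge\frac12p(x,y)p(x',y')$. Sum over $x'$ and $y$, and use the Markov property. □

Let $\ell\le L$ with $L\ge L_0$, and let $G$ be a real function of range $L$ such that
$$\mathbb E_\ell G=0,\qquad\mathbb E_\ell\big[\cosh(S_LG)\mid\omega_{L+1}^\infty\big]\le2.\tag{8}$$
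For complex $z$ and complex $H$ of range $L$, define an operator on functions of range $L$ by
$$(Q_{z,H}\,y)(\sigma^L\omega)=\mathbb E_\ell\big[e^{S_L(zG+H)}y\mid\omega_{L+1}^\infty\big].$$
It is analytic in $(z,H)$, with norm at most $4e$ for $|z|,L\|H\|\le1$. Lemma 2.2 gives $\|Q_{0,0}^j-\mathbb E_\ell\|\le2\cdot2^{-\lfloor j/2\rfloor}$. So the resolvent of $Q_{0,0}$ is bounded by an absolute constant on the circles $|\lambda-1|=0.1$ and $|\lambda|=0.8$.

Integrating the perturbed resolvent on these circles, as in [9], gives an absolute $r\in(0,1/2)$ such that, for $|z|,L\|H\|<2r$,
$$Q_{z,H}^j=e^{j\Pi(z,H)}R_{z,H}+O(0.8^j).\tag{9}$$
The function $\Pi$ and the rank-one projection $R$ are analytic and bounded by absolute constants. Moreover $\Pi(0,0)=0$ and $R_{0,0}=\mathbb E_\ell$. We refer to $L$ as the *block length* in (9).

For real $z$ and $H$, Perron–Frobenius theory gives
$$\Pi(z,H)=L\,[P(\varphi_\ell+zG+H)-P(\varphi_\ell)].$$
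Under the equilibrium state of $\varphi_\ell+zG+H$, the conditional law of $\omega_1^L$ given $\omega_{L+1}^\infty$ is the one under $\mu_\ell$, multiplied by
$$e^{S_L(zG+H)-\Pi(z,H)}\,\frac{h}{h\circ\sigma^L},\qquad h=R_{z,H}1.\tag{10}$$

As a first application, take $G=0$ and $E\subset A^L$. For $|s|\le r$, (5) gives
$$s\mu(E)\le\Pi(0,s1_E/L)+Lv_\ell\le s\mu_\ell(E)+Cs^2+Lv_\ell.$$
Optimizing in $s$ yields
$$|\mu(E)-\mu_\ell(E)|\le C\sqrt{Lv_\ell}.\tag{11}$$
With $\ell=L$, this shows that $\mu_L\to\mu$. So $\mu$ is unique, and hence ergodic.

### 2.4. Growth of the variance and concentration bounds

Let $g$ be an observable. Let $m_L$ and $\rho_L^2$ be the mean and the asymptotic variance of $g_L$ under $\mu_L$.

**Proposition 2.1.** *There are $b\ge1$, $L_*$ and $\eta_L\to0$, depending only on $v$ and $\|\chi_1\|$, with the following properties. Put $b_L^2=\rho_L^2+b^2$.*

*(i) For $L\ge L_*$,*
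$$\rho_L^2-\rho_{L-1}^2\le(\kappa\rho_{L-1}^2+\eta_Lb_{L-1}^2)La_L.$$

*(ii) For $L\ge L_*$, given $(\psi_k,\chi_k)_{k<L}$, one can choose $\psi_L$ as in (2) so that, for every permitted $\chi_L$,*
$$\rho_L^2-\rho_{L-1}^2\ge(\kappa\rho_{L-1}^2-\eta_Lb_{L-1}^2)La_L.$$

*(iii) If $\rho_n\to\infty$, then $(S_ng-n\int g\,d\mu)/(\rho_n\sqrt n)$ converges in law to $\mathcal N$ under $\mu$.*

**Proof.** Take $b\ge1+\|\chi_1\|+v_1$, to be increased in step 3. Put $G_L=(g_L-m_L)/(b_L\sqrt L)$. Call $L$ *good* if (8) holds with $\ell=L$ and $G=G_L$.

Fix a large integer $M$, let $\ell=\lceil L/M\rceil$, and suppose that $\ell$ is good. Below, the constants in $O(\cdot)$ are absolute. The terms $o(1)$ tend to zero as $L\to\infty$, at a speed depending only on $v$ and $M$. In particular $Lv_\ell=o(1)$. Set
$$G=\sqrt{\ell/L}\;G_\ell,\qquad Y=S_LG,\qquad\theta=\rho_\ell/b_\ell\in[0,1].$$

*Step 1: Gaussian approximation under $\mu_\ell$.* Apply (9) to $G_\ell$, with block length $\ell$. Then $\Pi(\zeta,0)=\theta^2\zeta^2/2+O(|\zeta|^3)$. Take $\zeta=z\sqrt{\ell/L}$ and $j=M$. Since $\|G\|\le2/\sqrt L$, the $M\ell-L<M$ surplus terms contribute $o(1)$. So for real $|z|\le2$ and large $L$,
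$$\mathbb E_\ell\big[e^{zY}\mid\omega_{L+1}^\infty\big]=e^{\theta^2z^2/2}+O(M^{-1/2}).\tag{12}$$

Let $\nu_z$ be the equilibrium state of $\varphi_\ell+zG$, and let $\psi$ have range $L$. Iterating (10), with $h=R_{\zeta,0}1$, gives
$$\nu_z(\psi)=e^{-M\Pi(\zeta,0)}\frac{\mathbb E_\ell R_{\zeta,0}y}{\mathbb E_\ell h},\qquad y\circ\sigma^{M\ell}=\mathbb E_\ell\big[e^{zS_{M\ell}G}h\psi\mid\omega_{M\ell+1}^\infty\big].$$
This formula is analytic for $|z|\le1$. In it, $\|y\|=O(\|\psi\|)$ by (12), while $R_{\zeta,0}=\mathbb E_\ell+O(M^{-1/2})$ and $h=1+O(M^{-1/2})$. Therefore
$$\nu_z(\psi)=e^{-\theta^2z^2/2}\,\mathbb E_\ell[e^{zY}\psi]+O(M^{-1/2}\|\psi\|).\tag{13}$$

*Step 2: adding the ranges between $\ell$ and $L$.* By (12), $G$ satisfies (8) with block length $L$. In steps 2–4, $\Pi$ refers to this second application of (9). For $\ell\le k\le L$ and $|z|\le r$, put
$$H_k(z)=\varphi_k-\varphi_\ell+z\,\frac{g_k-g_\ell}{b_\ell\sqrt L},\qquad F_k(z)=\Pi(z,H_k(z)).$$
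The pressure formula gives
$$F_k'(0)=\sqrt L\,(m_k-m_\ell)/b_\ell,\qquad F_k''(0)=\rho_k^2/b_\ell^2.$$
Since $L\|H_k\|\le2Lv_\ell$, we have $F_k-F_\ell=o(1)$ on the disc. Cauchy's estimates yield
$$\sqrt L\,(m_k-m_\ell)/b_\ell=o(1),\qquad(\rho_k^2-\rho_\ell^2)/b_\ell^2=o(1).\tag{14}$$

*Step 3: every $L$ is good.* By (14), $S_LG_L=(1+o(1))Y+o(1)$. Apply (10) with $z=0$ and $H=\varphi_L-\varphi_\ell$. It shows that the conditional laws of $\omega_1^L$ under $\mu_L$ and $\mu_\ell$ have ratio $1+o(1)$. By (12) with $z=\pm1.1$,
$$\mathbb E_L\big[\cosh(S_LG_L)\mid\omega_{L+1}^\infty\big]\le(1+o(1))\big(e^{0.605}+O(M^{-1/2})\big).$$
Now $e^{0.605}<2$. So there are $M_0\ge2$ and $L_1\ge2$, depending only on $v$, such that $L$ is good whenever $\lceil L/M_0\rceil$ is good and at least $L_1$.

Choose $b$ so large that $\|S_LG_L\|\le1$ for $L\le M_0L_1$. These $L$ are good, and by induction all $L$ are good. Steps 1 and 2 therefore apply for every large $M$.

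*Step 4: one increment.* We have $H_L-H_{L-1}=\psi_L+O(a_L/\sqrt L)$. The derivative of $\Pi(z,\cdot)$ at $0$ in the direction $\psi$ is $L\nu_z(\psi)$. This holds for real $z$, and then for $|z|\le r$ by analytic continuation. Thus
$$F_L(z)-F_{L-1}(z)=L\nu_z(\psi_L)+o(1)La_L.$$
Insert (13) and differentiate twice at zero, using Cauchy's estimates:
$$\frac{\rho_L^2-\rho_{L-1}^2}{b_\ell^2}=L\,\mathbb E_\ell\big[(Y^2-\theta^2)\psi_L\big]+\big(O(M^{-1/2})+o(1)\big)La_L.\tag{15}$$

The expectation in (15) is at most $a_L\mathbb E_\ell(Y^2-\theta^2)^+$. This value is attained up to $O(M^{-1/2})a_L$ by
$$\psi_L=a_L1\{|S_{L-\ell}G|>\theta\}.$$
Indeed, this function has range $L$, and $Y-S_{L-\ell}G$ has $L^2(\mu_\ell)$ norm $O(M^{-1/2})$ because $\ell$ is good.

By (12), as $M\to\infty$ the law of $Y$ approaches that of $\theta\mathcal N$, with bounded exponential moments. So $\mathbb E_\ell(Y^2-\theta^2)^+-\kappa\theta^2\to0$, uniformly by compactness of $[0,1]$. Use (14) to replace $\ell$ by $L-1$, and let $M$ grow slowly with $L$. This proves (i) and (ii).

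*Step 5: the limit law.* By (5) and the first application of (9), we have $z\ell\int G_\ell\,d\mu\le Cz^2+\ell v_\ell$ for $|z|\le r$. Hence $\ell\int G_\ell\,d\mu=o(1)$, and
$$\frac{S_Lg-L\int g\,d\mu}{b_\ell\sqrt L}=Y+o(1).$$
By (11), applied on $A^{2L}$, the laws of $Y$ under $\mu$ and $\mu_\ell$ differ by $o(1)$ in total variation. If $\rho_L\to\infty$, then $\theta\to1$ and $b_\ell/\rho_L\to1$. Letting $L\to\infty$ and then $M\to\infty$ in (12) proves (iii). □

**Proposition 2.2.** *For every observable $g$ and $\varepsilon>0$ there is $C$ such that, for all $n\ge1$ and $s>0$,*
$$\mu\Big\{\Big|S_ng-n\int g\,d\mu\Big|>s\Big\}\le C\exp\Big(-\frac{s^2}{Cn\,e^{(\kappa+\varepsilon)V(n)}}\Big).$$

**Proof.** By (1) and proposition 2.1(i), $b_\ell^2\le B_n:=Ce^{(\kappa+\varepsilon/2)V(n)}$ for all $\ell\le n$. Put
$$\Lambda(q)=P(\varphi+qg)-P(\varphi)-q\int g\,d\mu\ge0.$$
For $0<|q|\le1$, let $\ell=\min(n,\lfloor r^2/(q^2B_n)\rfloor)$. If $\ell\ge L_0$, apply (9) to $G_\ell$ with $z=qb_\ell\sqrt\ell$. This gives
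$$\Lambda(q)\le\Lambda(q)+\Lambda(-q)\le\frac{\Pi(z,0)+\Pi(-z,0)}{\ell}+4v_\ell\le C\Big(q^2B_n+\frac1n\Big).$$
If $\ell<L_0$, the final bound holds because $\Lambda$ is bounded on $[-1,1]$.

The deviation in question never exceeds $Cn$, so Chernoff's bound needs only $|q|\le1$. With (6) and lemma 2.1(a), it bounds the probability by $e^{CV(n)-x}$, where $x=s^2/(CnB_n)$. To finish, use $\min(1,e^{K-x})\le e^{1-x/K}$ for $K\ge1$, together with $V(n)B_n\le Ce^{(\kappa+\varepsilon)V(n)}$. □

## 3. Estimation of the entropy production

For $u\in A^n$ let $\tau_u(\omega)=\inf\{j\ge1:\omega_{j+1}^{j+n}=u\}$. Let $(\omega,\omega')$ have law $\mathbb P=\mu\times\mu$. The hitting-time and waiting-time estimators of [5] are
$$\dot{\mathcal S}_n^\tau=\log\frac{\tau_{\omega_n^1}(\omega)}{\tau_{\omega_1^n}(\omega)},\qquad\dot{\mathcal S}_n^{\mathrm w}=\log\frac{\tau_{\omega_n^1}(\omega')}{\tau_{\omega_1^n}(\omega')}.$$
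From now on, $\mathcal E_n$ denotes any one of $\dot{\mathcal S}_n^\tau$, $\dot{\mathcal S}_n^{\mathrm w}$ and $\dot{\mathbf S}_n$.

**Lemma 3.1.** *There is $C$ such that, for all $n\ge1$ and $s>0$,*
$$\mathbb P\big\{|\mathcal E_n-S_nf|>s+CV(e^{Cn})\big\}\le Ce^{-s^2/(Cn)}.$$
*Moreover, $\mu\{\tau_{\omega_n^1}(\omega)<n\}\to0$.*

**Proof.** The case of $\dot{\mathbf S}_n$ was settled in section 2.2. We may assume $s\ge\sqrt n$. Let $T$ be one of the four times above, and let $u$ be the word it searches for. Put $y=s/2+C_1V(e^{C_1n})$. By (7), it suffices to bound the probabilities of
$$E_+=\{T\pi_n(u)>e^y\},\qquad E_-=\{T\pi_n(u)<e^{-y}\}.$$
These events involve only the first $N=n+\lceil e^{y+C_0n}\rceil$ symbols. For large $C_1$, (1) gives $V(N)\le y/24$.

First give the searched sequence the law $\pi_N$, keeping $\omega$ fixed in the waiting-time case. The conditional probability of a word $w$ at a given place, given all earlier symbols, is within a factor $K=e^{2V(N)}$ of $\pi_{|w|}(w)$. Looking at the times $n,2n,\dots$ gives
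$$\pi_N(E_+)\le\exp\big(1-e^y/(nK)\big).$$

In the single-trajectory case, $T=j<n$ forces the last $\lfloor n/2\rfloor$ symbols of $\omega_1^{j+n}$ to be determined by the earlier ones. By lemma 2.1(b), $\pi_N\{T<n\}\le CnKe^{-cn}$. The same argument with $2n$ in place of $N$, followed by lemma 2.1(a), proves the last assertion. A union bound over the remaining times gives, in all cases,
$$\pi_N(E_-)\le Ke^{-y}+CnKe^{-cn}.$$

Now apply lemma 2.1(a). Since $y\ge\sqrt n/2$, we get $\mathbb P(E_+)\le Ce^{-y^2}$. If $y>C_0n$, then $E_-$ is empty. Otherwise $V(N)=o(n)$, and
$$\mathbb P(E_-)\le Ce^{-y/4}+Ce^{-cn}\le Ce^{-y^2/(Cn)}.\qquad\square$$

## 4. Fluctuation bounds and their optimality

Recall that $v$ is non-increasing, $kv_k\to0$, and $\kappa=\sqrt{2/(\pi e)}$. The first theorem is the upper bound.

**Theorem 4.1.** *Let $\varphi\in\mathcal C(v)$ and $\varepsilon>0$. There are $B,C>0$ such that, for all $n\ge1$ and $t>0$,*
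$$\mathbb P\Big\{\Big|\frac{\mathcal E_n}n-\mathscr H\Big|>t+\frac{CV(e^{Cn})}n\Big\}\le C\exp\big(-Bnt^2e^{-(\kappa+\varepsilon)V(n)}\big).$$

The second shows that $\kappa$ cannot be lowered.

**Theorem 4.2.** *Suppose that $\sum v_k=\infty$ and $V(e^n)=O(\sqrt n)$. There are $\varphi\in\mathcal C(v)$ with $\mathscr H>0$, and numbers $\rho_n^2=e^{(\kappa+o(1))V(n)}$, such that*
$$\frac{\mathcal E_n-n\mathscr H}{\rho_n\sqrt n}\longrightarrow\mathcal N\quad\text{in law}.$$

The third shows that the additive term is needed.

**Theorem 4.3.** *Suppose that $\sum v_k=\infty$. There are $\varphi\in\mathcal C(v)$ with $\mathscr H>0$, and $c>0$, such that for every $\varepsilon>0$,*
$$\mathbb P\Big\{\frac{\mathcal E_n}n-\mathscr H\ge\frac{V(e^{cn})}n-\frac{e^{(\kappa/2+\varepsilon)V(n)}}{\sqrt n}\Big\}\longrightarrow1.$$

**Corollary 4.1.** *Let $v$ be any positive non-increasing sequence tending to zero. The following are equivalent:*

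*(i) $\sum v_k<\infty$;*

*(ii) for every equilibrium state of every $\varphi\in\mathcal C(v)$, $\mathscr H$ exists and there are $B,C>0$ with $\mathbb P\{|\mathcal E_n/n-\mathscr H|>t\}\le Ce^{-Bnt^2}$ for all $n\ge1$ and $t>0$.*

**Remark 4.1.** Let $v_k=a/(k\log^\gamma k)$ for large $k$. Theorems 4.1–4.3 give the following worst-case size of $|\mathcal E_n/n-\mathscr H|$ over $\mathcal C(v)$, in probability.

| Range of $\gamma$ | Worst-case error |
|---|---|
| $\gamma=1$ | $n^{-1/2}(\log n)^{a/\sqrt{2\pi e}+o(1)}$ |
| $\frac12\le\gamma<1$ | $n^{-1/2}\exp\Big(\dfrac{a+o(1)}{(1-\gamma)\sqrt{2\pi e}}\log^{1-\gamma}n\Big)$ |
| $0<\gamma<\frac12$ | $n^{-\gamma}$, up to constant factors |

Each lower bound is attained by one potential along all large $n$. These lower bounds concern deviations that tend to zero, so they do not contradict bounds restricted to a fixed $t\ge t^*$, as stated in [11].

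**Proof of theorem 4.1.** Combine lemma 3.1 with proposition 2.2 for $g=f$, taking $s=nt/2$ in each. □

Both examples perturb the same irreversible potential. Choose $k_0\ge6$ with $\beta:=a_{k_0}>0$, and set
$$\varphi^0=\psi_{k_0}=\beta\,1\{\omega_1^6=001011\},\qquad f^0=\psi_{k_0}-\psi_{k_0}^r.$$
The periodic sequence $(001011)^\infty$ does not contain $110100$. So $f^0$ has positive average on this orbit and zero average on $0^\infty$, and it is not cohomologous to a constant. Reversal gives $P(\varphi^0-f^0)=P(\varphi^0)$. By strict convexity,
$$2\alpha:=P(\varphi^0)-P(\varphi^0-f^0/2)>0.$$

Choose $k_1>k_0$ with $v_{k_1-1}\le\alpha$, and set $\psi_k=0$ for all other $k<k_1$. Whatever the later terms in (2) are,
$$P(\varphi-f/2)\le P(\varphi)-\alpha,\qquad P(\varphi-f^0/2)\le P(\varphi)-\alpha.\tag{16}$$
For the first inequality, note that $\varphi-f/2=\sum_k(\psi_k+\psi_k^r)/2$. By (5), both $\mathscr H$ and $\int f^0d\mu$ are at least $2\alpha$.

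**Proof of theorem 4.2.** We apply proposition 2.1 to $g=f$, for which $\chi_1=0$. Let $\rho_*^2>0$ be the asymptotic variance of $f^0$ under the equilibrium state of $\varphi^0$. Take $k_1\ge L_*$ so large that $\eta_L(\rho_*^2+b^2)\le\kappa\rho_*^2$ for $L\ge k_1$.

For $L\ge k_1$, choose $\psi_L$ successively by proposition 2.1(ii). By induction $\rho_L\ge\rho_*$, so $b_L/\rho_L$ stays bounded. Parts (i) and (ii) then give
$$\rho_L^2/\rho_{L-1}^2=1+(\kappa+o(1))La_L.$$
Since $La_L\to0$ and $V(n)\to\infty$, (1) yields $\log\rho_n^2=(\kappa+o(1))V(n)$.

Part (iii) gives the limit law for $S_nf$. By lemma 3.1 and the hypothesis on $V$, the sequence $(\mathcal E_n-S_nf)/\sqrt n$ is tight. As $\rho_n\to\infty$, the theorem follows. □

**Proof of theorem 4.3.** We penalize windows in which the process runs backwards for unusually long. Let $J(u)$ be the number of occurrences of $001011$ in $u$ minus the number of occurrences of $110100$. Put
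$$\Delta(u)=\max\{-J(w):w\text{ is a block of consecutive symbols of }u\}.$$
Then $\Delta(u^r)\ge J(u)$ and $\Delta(uu')\le\Delta(u)+\Delta(u')+5$. For $k\ge k_1$, define
$$\psi_k=a_k\,1\{\Delta(\omega_1^k)<3d_k+10\},\qquad d_k=\frac9\alpha\log k.$$

We need the following estimate.

**Lemma 4.1.** *For every $c_1>0$ there is $c>0$ such that, for large $n$ and all $u\in A^n$ with $\Delta(u)\ge c_1n$,*
$$\mu[u]\le Cn\,e^{-V(e^{cn})}\pi_n(u).$$

**Proof.** The difference $S_mf^0-\beta J(\omega_1^m)$ is bounded. So (6), (16) and lemma 2.1(a) give $\mu\{J(\omega_1^m)\le0\}\le Ce^{-\alpha m/3}$. A block $w$ with $-J(w)\ge d_k$ has length at least $d_k$. A union bound gives
$$\mu\{\Delta(\omega_1^k)\ge d_k\}\le Ck^{-2}.\tag{17}$$
The same bound holds for every $\mu_L$ with $L\ge k_1$, with the same constant. By (17) and lemma 2.1(a), $\pi_n\{\Delta<d_n\}\ge e^{-CV(n)}$ for large $n$.

Choose $c$ so that $3d_k+10\le c_1n$ for $k\le e^{cn}$ and large $n$, and let $L\ge e^{cn}$. For a configuration $\xi$ outside $[1,n]$, let $k(\xi)$ be the least integer $\ge n$ such that
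$$\Delta(\xi_{1-k}^0)<d_k\quad\text{and}\quad\Delta(\xi_{n+1}^{n+k})<d_k\qquad\text{for all }k>k(\xi).$$
By (17), $\mu_L\{k(\xi)>j\}\le C/j$ for $j\ge n$.

Given $\xi$, the $\mu_L$-probability of a word $w\in A^n$ is proportional to the exponential of the total contribution of the windows of length at most $L$ that meet $[1,n]$. These windows are of three kinds.

* Those inside $[1,n]$ contribute $U_n(w)$.
* The other windows of length at most $k(\xi)$ contribute between $0$ and $2V(k(\xi))$ in total.
* A window of length $k>k(\xi)$ contributes its maximum $a_k$ if $\Delta(w)<d_n$. For $w=u$, it contributes $0$ if it contains $[1,n]$ and $k\le e^{cn}$.

Compared with any $w$ satisfying $\Delta(w)<d_n$, the word $u$ therefore loses, on the third kind of window, at least
$$\sum_{k(\xi)<k\le e^{cn}}(k-n+1)a_k\ge V(e^{cn})-V(k(\xi))-C.$$
Keeping only these words $w$ in the normalizing sum, we find
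$$\mu_L(u\mid\xi)\le\pi_n(u)\exp\big(CV(k(\xi))-V(e^{cn})\big).$$
By (1), $\mathbb E_Le^{CV(k(\xi))}\le C\,\mathbb E_L\sqrt{k(\xi)}\le Cn$. Integrate over $\xi$ and let $L\to\infty$. □

We return to the theorem. Let $h_\mu=P(\varphi)-\int\varphi\,d\mu$ be the entropy of $\mu$, and put $D_n=\sqrt n\,e^{(\kappa+\varepsilon)V(n)/2}$. Let $\mathcal T_n$ be the set of $u\in A^n$ such that
$$|\log\pi_n(u)+nh_\mu|\le D_n,\qquad\Big|\log\frac{\pi_n(u)}{\pi_n(u^r)}-n\mathscr H\Big|\le D_n,\qquad J(u)\ge\frac{\alpha n}\beta.$$
Then $\mu(\mathcal T_n)\to1$. This follows from (4), (7), proposition 2.2 for $g=\varphi$ and $g=f$, and the ergodic theorem. Also $|\mathcal T_n|\le e^{nh_\mu+D_n}$. Lemma 4.1 gives
$$\sum_{u\in\mathcal T_n}\mu[u^r]\le p_n:=Cn\exp\big(-n\mathscr H-V(e^{cn})+D_n\big).\tag{18}$$
By Markov's inequality, $\dot{\mathbf S}_n\ge-\log(np_n)$ with probability tending to one. For the two estimators, lemma 3.1 is too crude here, so we bound the times directly.

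*The reversed block appears late.* Let $p(\omega)=\mu([\omega_1^n]\mid\omega_{n+1}^\infty)$, so that $\int\log p\,d\mu=-nh_\mu$. By (4), the variable $\log(p/\pi_n(\omega_1^n))$ has mean at most $V(n)$. Its negative part has mean at most $1$, since $\int\pi_n(\omega_1^n)/p\,d\mu\le1$. Hence $p\le e^{-nh_\mu+2D_n}$ with probability tending to one.

Put $N_1=e^{nh_\mu-3D_n}/p_n$. Let $\mathcal B$ be the set of $u\in\mathcal T_n$ whose reversal occurs in $\omega$ at a time in $[n,N_1]$, or in $\omega'$ at a time in $[1,N_1]$. This set is determined by $(\omega_{n+1}^\infty,\omega')$. By (18), its expected size is at most $2N_1p_n$. Thus
$$\mathbb P\{\omega_1^n\in\mathcal B\}\le o(1)+2N_1p_ne^{-nh_\mu+2D_n}\to0.$$
Together with the last assertion of lemma 3.1, this shows that both times of the reversed block exceed $N_1$ with probability tending to one.

*The forward block appears on time.* Put $j_n=n|\mathcal T_n|$ and $N_2=2nj_n+n$. Kac's lemma gives $\int_{\mathcal T_n}\tau_{\omega_1^n}(\omega)\,d\mu\le|\mathcal T_n|$. So the return time is at most $N_2$ with probability tending to one.

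For the waiting time, fix $\delta>0$. Let $E\subset A^{N_2}$ be the event that the words of $\mathcal T_n$ occurring at none of the times $2n,4n,\dots,2nj_n$ have total $\mu_n$-measure at least $\delta$. Lemma 2.2 and a union bound over subsets of $\mathcal T_n$ give
$$\mu_n(E)\le2^{|\mathcal T_n|}e^{-\delta j_n/2}.$$
By (3) and (4), $\pi_{N_2}(E)\le e^{N_2v_n+3V(N_2)}\mu_n(E)$. Each of $|\mathcal T_n|$, $N_2v_n$ and $V(N_2)$ is $o(j_n)$. Lemma 2.1(a) therefore gives $\mu(E)\to0$. By independence and (11),
$$\limsup_n\mathbb P\{\tau_{\omega_1^n}(\omega')>N_2\}\le\delta,$$
and $\delta$ is arbitrary.

With probability tending to one, both estimators are thus at least
$$\log(N_1/N_2)\ge n\mathscr H+V(e^{cn})-5D_n-C\log n.$$
We have already shown that $\dot{\mathbf S}_n$ satisfies this last lower bound. Since $V(n)\to\infty$, we have $5D_n+C\log n\le\sqrt n\,e^{(\kappa/2+\varepsilon)V(n)}$ for large $n$. This proves the theorem. □

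**Proof of corollary 4.1.** A summable non-increasing sequence satisfies $kv_k\to0$ and has bounded $V$. Theorem 4.1 then gives (ii), because a shift of $t$ by $C/n$ can be absorbed into the constants.

Suppose that $\sum v_k=\infty$. Replace $v_k$ by $\min(v_k,1/k)$. By Cauchy condensation, the series still diverges. Now put $\tilde v_k=v_k/V(k)\le v_k$. This sequence is non-increasing, satisfies $k\tilde v_k\to0$, and is non-summable by the Abel–Dini theorem. Its partial sums satisfy $\tilde V\le1+\log V$, so $\tilde V(e^n)=O(\log n)$.

Theorem 4.2 gives $\varphi\in\mathcal C(\tilde v)\subset\mathcal C(v)$ such that, for every $x>0$ and either sign,
$$\mathbb P\big\{\pm(\mathcal E_n/n-\mathscr H)>x/\sqrt n\big\}\longrightarrow\tfrac12.$$
Taking $x$ large contradicts (ii), and also each of its one-sided versions. □

## References

[1] Berbee H 1989 Uniqueness of Gibbs measures and absorption probabilities *Ann. Probab.* **17** 1416–31

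[2] Bowen R 2008 *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms* (*Lecture Notes in Mathematics* vol 470) revised edn (Berlin: Springer)

[3] Chazottes J-R, Gallo S and Takahashi D Y 2020 Optimal Gaussian concentration bounds for stochastic chains of unbounded memory, arXiv:2001.06633

[4] Chazottes J-R, Moles J and Ugalde E 2019 Gaussian concentration bound for potentials satisfying Walters condition with subexponential continuity rates, arXiv:1902.07146

[5] Chazottes J-R and Redig F 2005 Testing the irreversibility of a Gibbsian process via hitting and return times *Nonlinearity* **18** 2477–89

[6] Cristadoro G, Degli Esposti M, Jakšić V and Raquépas R 2022 Recurrence times, waiting times and universal entropy production estimators, arXiv:2209.09716

[7] Cuneo N and Raquépas R 2023 Large deviations of return times and related entropy estimators on shift spaces, arXiv:2306.05277

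[8] Gallesco C and Takahashi D Y 2020 Mixing rates for potentials of non-summable variations, arXiv:2006.06824

[9] Hennion H and Hervé L 2001 *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness* (*Lecture Notes in Mathematics* vol 1766) (Berlin: Springer)

[10] Kontoyiannis I 1998 Asymptotic recurrence and waiting times for stationary processes *J. Theoret. Probab.* **11** 795–811

[11] Maldonado C 2015 Fluctuation bounds for entropy production estimators in Gibbs measures *J. Phys. A: Math. Theor.* **48** 045003

[12] Shepp L A 1972 Covering the line with random intervals *Z. Wahrsch. Verw. Gebiete* **23** 163–70

[13] Shields P C 1996 *The Ergodic Theory of Discrete Sample Paths* (Providence, RI: American Mathematical Society)

[14] Walters P 1975 Ruelle's operator theorem and $g$-measures *Trans. Am. Math. Soc.* **214** 375–87
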